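# The Sample Complexity of a Single Moment of a Hidden Tree-Structured Ising Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy samples are needed to estimate one higher-order moment of an Ising model on an unknown tree. Each spin is flipped independently with a known probability $q<1/2$, and the target is the expected product of $k$ given hidden spins, to within $\eta$. Nikolakakis, Kalogerias and Sarwate (2021) estimate such moments by learning a tree model and applying an Isserlis-type formula, at a cost at least quadratic in $k$. We show that a quadratic cost is unavoidable, even though only one number is sought. When $q$ is bounded away from zero, the minimax sample complexity is $\Theta\big(k^2\log k/((1-2q)^4\eta^2)\big)$, a factor $k\log k$ more than when the tree is known. For arbitrary $q$ it equals

$$\min\left\{\frac{(1-2q)^{-2k}}{\eta^2},\ \frac k\eta+\frac{1+q^2k^2}{(1-2q)^4\eta^2}\right\}$$

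up to powers of $\log k$. Thus the tree assumption is of no use until plain channel inversion needs about $k/\eta$ samples. The second term is attained by one maximum-weight matching computation, without estimating a tree.

## 1. Introduction

Tree-structured graphical models describe a high-dimensional distribution with few parameters. In the zero-field Ising model on a tree, the pairwise correlations determine every higher-order moment. A moment of high order can therefore be estimated through statistics of order two, which are far less sensitive to noise.

We consider the hidden model of Nikolakakis et al. (2021). The *hidden layer* $\mathbf X\in\{-1,+1\}^p$ follows an Ising model on an unknown tree. The *observed layer* is $Y_i=N_iX_i$, where the signs $N_i$ are independent and $\mathbb P(N_i=-1)=q$. Given a set $S$ of $k$ vertices and $n$ independent copies of $\mathbf Y$, the task is to estimate

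$$M=\mathbb E\Big[\prod_{i\in S}X_i\Big].$$

Write $c=1-2q$. The variable $c^{-k}\prod_{i\in S}Y_i$ has mean $M$ and variance at most $c^{-2k}$. Averaging it, which we call *channel inversion*, gives error at most $\eta$ with probability $3/4$ once

$$n\ge 4c^{-2k}/\eta^2. \tag{1}$$

This holds for any hidden distribution. Nikolakakis et al. use the tree assumption to replace the exponential in (1) by a polynomial. This paper determines how far that improvement can go.

### 1.1 Applications and Motivating Examples

**1)** *Readout errors.* The expectation of a product of $k$ Pauli $Z$ operators is a moment of the measured bits. Correcting independent readout errors by inversion has an overhead exponential in $k$ (Bravyi et al., 2021). One would like to know how much a structural assumption can save.

**2)** *Randomized response.* Binary answers may be flipped deliberately for privacy (Warner, 1965). Estimating a parity of the true answers is then the problem above, with $q$ known by design.

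**3)** *Multi-spin correlations.* An experiment on a spin system may seek one correlation function rather than the interaction graph. It is natural to hope that this takes much less data than learning the model.

### 1.2 Moment Estimation on Trees and Related Work

Bresler and Karzand (2020) showed that the algorithm of Chow and Liu (1968) learns all pairwise marginals without recovering the tree. They also expressed higher moments through an optimal matching, and showed that a $k$-th order moment changes by at most $O(k)$ times the largest change in a pairwise correlation.

Nikolakakis et al. (2021, Section 3.3) stated the moment formula as an analogue of Isserlis' theorem and proposed a moment estimator for noisy data. For $q>0$ and interactions bounded by $\beta$, their guarantee requires a number of samples of order

$$\max\left\{\frac{k^2}{c^4\eta^2},\ \frac{e^{4\beta}}{c^4},\ \frac{k^2e^{4\beta}}{\eta^2}\right\}\log p. \tag{2}$$

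Substituting the Chow–Liu++ algorithm of Boix-Adserà, Bresler and Koehler (2021) removes $\beta$ and gives

$$O\big(k^2\log p/(c^4\eta^2)\big). \tag{3}$$

To our knowledge, the smaller of (1) and (3) is the best guarantee in the literature. The lower bounds in these papers concern structure recovery, all pairwise marginals at once, or the full distribution. We know of no earlier lower bound for one moment of a tree model that grows with $k$. Results on latent trees (Kandiros et al., 2023) concern the law of the observed variables.

**Connection with other estimation problems.** Our lower bounds use two priors (Tsybakov, 2009) and borrow several ideas.

- Moment matching with Chebyshev polynomials comes from work on estimating the unseen (Wu and Yang, 2019; see also Valiant and Valiant, 2011).
- Signed measures on Hamming weights that are nearly annihilated by noise appear in population recovery (Polyanskiy et al., 2017; De et al., 2020).
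- Our comparison lemma combines the convolution method of Le Cam (1960) with the Poisson chaos expansion (Last and Penrose, 2017).

Related second-moment analyses exist for permutation mixtures (Han and Niles-Weed, 2024) and planted matchings (Wee and Mao, 2025; Addario-Berry et al., 2026).

### 1.3 Statement of Contributions

The question we address is: *how much does the tree assumption help in estimating one moment through noise?* Our contributions are as follows.

- **A tight lower bound at constant noise.** Order $k^2\log k/(c^4\eta^2)$ samples are necessary. Hence (3) can be improved only by replacing $\log p$ with $\log k$.
- **A lower bound at weak noise.** Channel inversion, which ignores the tree, is optimal up to a constant as long as it needs at most $k/(\eta\log^4k)$ samples.
- **A better estimator between these regimes.** It improves on (3) by a factor as large as $k/\eta$. Together with (1), it matches our lower bounds up to logarithms at every noise level.
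- **The cost of not knowing the tree.** With a known tree the sample complexity is $\Theta((1+qk)/(c^4\eta^2))$.

### 1.4 Notation

Logarithms are natural. The letter $c$ always means $1-2q$, and $C$ denotes absolute constants. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. The notation $\tilde\Theta$ hides powers of $\log k$. The falling factorial is $(s)_j=s(s-1)\cdots(s-j+1)$. The minimax sample complexity, defined in Section 2.2, is $n^*$.

### 1.5 Summary of the Results

**Theorem 1 (Sample complexity of a single moment).** *Let $k$ be even, $2\le k\le p$, $q\in[0,1/2)$ and $0<\eta\le1/200$. Put*

$$\Psi=\min\left\{\frac{c^{-2k}}{\eta^2},\ \frac k\eta+\frac{1+q^2k^2}{c^4\eta^2}\right\}.$$

*Then $\Psi/\log^4k\lesssim n^*\lesssim\Psi\log k$. Moreover:*

*(a) If $c^{-2k}\le\eta k/\log^4k$, then $n^*\asymp c^{-2k}/\eta^2$.*

*(b) If $q\ge q_0>0$, then*

$$q_0^3\,\frac{k^2\log k}{c^4\eta^2}\lesssim n^*\lesssim\frac{k^2\log k}{c^4\eta^2}.$$

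| Noise level | Unknown tree | Known tree |
|---|---|---|
| $q\le 1/k$ | $\Theta(1)$ | $\Theta(1)$ |
| $1/k\le q\le(\log k)/(5k)$ | $\Theta(e^{4qk})$ | $\Theta(qk)$ |
| $(\log k)/(4k)\le q\le k^{-1/2}$ | $\tilde\Theta(k)$ | $\Theta(qk)$ |
| $k^{-1/2}\le q\le1/4$ | $\tilde\Theta(q^2k^2)$ | $\Theta(qk)$ |
| fixed $q\in(0,1/2)$ | $\Theta(k^2\log k)$ | $\Theta(k)$ |

*Table 1: Necessary and sufficient numbers of samples for fixed $\eta$ and large $k$. No entry depends on $p$.*

The third row is a plateau. The noise level grows by a factor of nearly $\sqrt k$, while the sample complexity changes by at most a polylogarithmic factor.

## 2. Preliminaries and Problem Statement

### 2.1 Tree-Structured Ising Models and Their Moments

A zero-field Ising model on a tree $\mathrm T=([p],\mathcal E)$ has mass function

$$P(\mathbf x)=\frac12\prod_{(i,j)\in\mathcal E}\frac{1+\mu_{ij}x_ix_j}{2},\qquad \mu_{ij}\in[-1,1].$$

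The interaction parameters are $\theta_e=\operatorname{artanh}\mu_e$. The edge products $X_iX_j$ are independent, and they are jointly independent of the spin at any fixed vertex. For any two vertices, $\mu_{ij}=\mathbb E[X_iX_j]$ is the product of the $\mu_e$ on the path between them.

Odd moments vanish, so $k=|S|$ is even throughout. We use the moment formula of Bresler and Karzand (2020) and Nikolakakis et al. (2021) in a form that does not mention the tree (Lemma 6):

$$M=\prod_{\{i,j\}\in\pi^*}\mu_{ij},\qquad \pi^*\in\operatorname*{argmax}_{\pi}\prod_{\{i,j\}\in\pi}|\mu_{ij}|. \tag{4}$$

Here $\pi$ ranges over all perfect matchings of $S$, that is, all partitions of $S$ into pairs.

### 2.2 The Minimax Problem

Fix $p,S,q,\eta$, all known to the estimator. Let $n^*$ be the least $n$ for which some estimator $\hat M$, possibly randomized and based on $n$ noisy samples, satisfies

$$\mathbb P(|\hat M-M|>\eta)\le1/4$$

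for every tree and all edge correlations. Define $n^*_{\rm known}$ in the same way for estimators that are also given $\mathrm T$. Then $n^*_{\rm known}\le n^*$. Also, $n^*$ is nondecreasing in $q$, since an estimator can add noise to its input.

For a fixed estimator and tree, the failure probability is lower semicontinuous in $(\mu_e)$, by Fatou's lemma. An upper bound on it therefore extends from a dense set of parameters to all parameters. In particular, excluding $\mu_e\in\{0,\pm1\}$ does not change $n^*$. Section 4.3 treats bounded interactions.

## 3. Main Results

### 3.1 Moment Estimation by Matching

Our estimator applies (4) to the empirical correlations.

**Algorithm 1 (Matching estimator).**

1. For distinct $i,j\in S$, compute $\hat\mu_{ij}=\frac1{nc^2}\sum_{t=1}^nY_i^{(t)}Y_j^{(t)}$. Do not clip these values to $[-1,1]$.
2. Find a perfect matching $\hat\pi$ of $S$ maximizing $\prod_{\{i,j\}\in\pi}|\hat\mu_{ij}|$. Break ties by a rule depending only on the $|\hat\mu_{ij}|$.
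3. Return $\hat M=\prod_{\{i,j\}\in\hat\pi}\hat\mu_{ij}$.

Step 2 is a maximum-weight perfect matching problem with weights $\log|\hat\mu_{ij}|$, so it takes polynomial time (Edmonds, 1965).

**Theorem 2 (Sufficient number of samples).** *Let $\eta,\delta\in(0,1)$ and $q\in[0,1/2)$. If*

$$n\ge C\left(\frac k\eta+\frac{1+q^2k^2}{c^4\eta^2}\right)\log\frac k\delta, \tag{5}$$

*then Algorithm 1 satisfies $|\hat M-M|\le\eta$ with probability at least $1-\delta$.*

### 3.2 Lower Bounds for an Unknown Tree

The remaining results hold for all even $k\le p$, all $q\in[0,1/2)$ and all $0<\eta\le1/200$.

**Theorem 3 (Necessary number of samples: the quadratic term).**

$$n^*\gtrsim\frac{q^2k^2(1+q\log k)}{c^4\eta^2}.$$

**Theorem 4 (Necessary number of samples: the exponential and linear terms).**

$$n^*\gtrsim\min\left\{\frac{c^{-2k}}{\eta^2},\ \frac{k}{\eta\log^4k}\right\}.$$

### 3.3 The Case of a Known Tree

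**Proposition 5 (Known tree).** $n^*_{\rm known}\asymp(1+qk)/(c^4\eta^2)$.

These statements imply Theorem 1. Its upper bounds are (1) and Theorem 2. Its general lower bound follows by averaging the lower bounds of Theorem 3, Theorem 4 and Proposition 5. The lower bounds in (a) and (b) are Theorems 4 and 3, respectively.

## 4. Discussion

### 4.1 Theorem 2: A Sketch of the Proof

For small $q$, the channel perturbs each $\hat\mu_{ij}$ by about $\sqrt{q/n}$. Adding these errors along a matching would lead to a sample complexity of at least $qk^2$.

For strongly correlated pairs, however, the leading error has the form $a_i+a_j$. Every perfect matching covers each vertex once, so these terms do not affect which matching is chosen. Their sum is only of order $\sqrt{qk/n}$. The error specific to a pair comes from simultaneous flips and is of order $q/\sqrt n$. This explains the term $q^2k^2$.

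The sampling error of the hidden layer is also structured. To first order it moves the correlations to those of another model on the same tree, and (4) holds exactly for that model.

### 4.2 Theorems 3 and 4: A Sketch of the Proofs

The hard models have a root and many *clusters*. The spins of a cluster are equal, and with small probability they all disagree with the root. Only clusters of odd size affect $M$.

For Theorem 3, compare three clusters of size two with one cluster of size three and three of size one. Both arrangements have six vertices and three dependent pairs, but only the second affects $M$. After random relabeling, one can exchange $\Theta(k)$ copies of the first arrangement for the second while keeping the data nearly unchanged in law. This remains true when each dependent pair stands a small multiple of $\sqrt{\log k}$ standard deviations above the noise.

For Theorem 4, clusters have about $2qk$ vertices. If a cluster flips in only one sample, the channel masks the parity of its size. A cluster that flips repeatedly could be identified, so we choose the flip probabilities to make such clusters almost equally frequent under both hypotheses.

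Both proofs reduce to one inequality, Lemma 9.

### 4.3 Bounded Interactions and Comparison with Prior Results

If $|\theta_e|\le\beta$ on all edges, then $|M|\le(\tanh\beta)^{k/2}\le\exp(-ke^{-2\beta}/2)$. The estimator $\hat M=0$ then succeeds unless $e^{2\beta}>k/(2\log(1/\eta))$. So for fixed $\eta$, the bound (2) is at least of order $k^4$ whenever the problem is nontrivial.

Logarithmic $\beta$ already suffices for our cluster constructions. Capping the edge correlations at $\tanh\beta$ changes the flip probability of each edge by at most $e^{-2\beta}$. If $e^{2\beta}\ge100p\max\{n,1/\eta\}$, this moves the law of the data by at most $0.01$ in total variation, and moves $M$ by less than $\eta/2$. Lemma 8 leaves room for both changes, so on the capped models no estimator achieves error $\eta/2$ with probability $3/4$.

This also limits improvements to the symmetric KL guarantee of Nikolakakis et al. (2021, Section 3.3), which asks for $O(\beta^2p^2\log p)$ samples at fixed noise level and accuracy. By Pinsker's inequality, symmetric KL error $\eta_s$ gives moment error at most $\sqrt{\eta_s}$. Take $k=p$ large and even, $\beta=2\log p$, and $\eta_s$ a small constant. For fixed $q>0$, the construction for Theorem 3 shows that $\Omega(p^2\log p)$ samples are necessary.

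## 5. Conclusion

At constant noise, one $k$-th order moment of a hidden tree requires $\Theta(k^2\log k)$ samples. At weaker noise the sample complexity passes through an exponential regime, a linear plateau and a quadratic regime.

Our bounds match up to constants in cases (a) and (b) of Theorem 1. Elsewhere they differ by a factor of at most $O(\log^5k)$, and we have not determined the exact logarithmic factor. We also assume a known $q$ and no external field.

## Appendix A. Preliminaries and Outline of Proof

This appendix contains two elementary lemmas and the proof of Proposition 5. Appendix B proves Theorem 2. Appendix C develops the lower-bound tools, which Appendices D and E apply.

**Lemma 6.** *Let $J$ be the set of edges whose removal splits $S$ into two parts of odd size. Then $M=\prod_{e\in J}\mu_e$. For each perfect matching $\pi$ of $S$ there are integers $r_e\ge0$ such that*

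$$\prod_{\{i,j\}\in\pi}\mu_{ij}=M\prod_e\mu_e^{2r_e}.$$

*Some matching has edge-disjoint paths, and for it all $r_e=0$. In particular, (4) holds.*

**Proof.** Let $m_e$ be the number of paths of $\pi$ that use $e$. It is odd exactly when $e\in J$. Hence $\prod_{i\in S}X_i=\prod_{(u,v)\in J}X_uX_v$, and independence gives the first claim. The second holds with $r_e=\lfloor m_e/2\rfloor$.

If two paths share an edge, re-pair their endpoints on each side of that edge. This reduces the total path length. So a matching of least total length is edge-disjoint. ∎

**Lemma 7.** *Let $x_1,\dots,x_r,A\in[0,1]$ and $B\ge0$. If real numbers $z_i$ satisfy $|z_i-x_i|\le A(1-x_i)+B$, then*

$$\Big|\prod_i z_i-\prod_i x_i\Big|\le A+(1+B)^r-1.$$

**Proof.** Put $y_i=x_i+A(1-x_i)\in[0,1]$. Expanding around the $x_i$ bounds the left side by $\prod(y_i+B)-\prod x_i$. Expanding in $B$ gives $\prod(y_i+B)-\prod y_i\le(1+B)^r-1$. Finally, $\prod y_i-\prod x_i$ is convex in $A$, vanishes at $A=0$, and is at most $1$ at $A=1$. It is therefore at most $A$. ∎

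**Proof of Proposition 5.** *Upper bound.* Take a matching $\pi$ with edge-disjoint paths and use $\prod_\pi\hat\mu_{ij}$. Its factors are independent, so it is unbiased. Moreover,

$$\mathbb E\hat\mu_{ij}^2=\mu_{ij}^2+\frac{1-\mu_{ij}^2}{n}+B,\qquad B=\frac{c^{-4}-1}{n}\le\frac{8q}{nc^4}.$$

By Lemma 7, the variance is at most $1/n+(1+B)^{k/2}-1$. This is at most $1/n+kB$ when $kB\le1$. Chebyshev's inequality completes the bound.

*Lower bound.* Take a tree that contains a perfect matching of $S$ among its edges. Give these edges correlation $1-x$, and all other edges correlation $0$. Compare $x_0=1/k$ with $x_1=(1+20\eta)/k$. Between them, $M=(1-x)^{k/2}$ has derivative of magnitude at least $0.45\cdot k/2$. So the two moments differ by more than $2\eta$.

The observed pairs are independent. Bounding the KL divergence of each by its $\chi^2$ divergence, the KL divergence between the two laws of the data is at most

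$$\frac{nk}2\cdot\frac{c^4(x_1-x_0)^2}{1-c^4(1-x_0)^2}\le\frac{400\,nc^4\eta^2}{1+qk}.$$

Here we used that the denominator is at least $\max\{q,1/k\}$. A successful estimator forces total variation at least $1/2$, and hence KL divergence at least $1/2$. ∎

## Appendix B. The Matching Estimator, Proof of Theorem 2

A bar denotes an average over the $n$ samples. We use two standard inequalities (Boucheron et al., 2013, Chapter 2). Each holds with probability at least $1-2e^{-n\tau^2}$.

- *Bernstein's inequality.* If $\mathbb E|V|^r\le r!\,\sigma^2h^{r-2}$ for all integers $r\ge2$, then $|\bar V-\mathbb EV|\le2\sigma\tau+h\tau^2$. The condition holds if $|V|\le h$ and $\mathbb EV^2\le\sigma^2$.
- *Poisson tails.* If $L\sim\mathrm{Poi}(\ell)$, then $|\bar L-\ell|\le\sqrt{2\ell}\,\tau+\tau^2/3$.

The second inequality implies $|\sqrt{\bar L}-\sqrt\ell|\le2\tau$. Since $x\mapsto e^{-2x^2}$ is Lipschitz, it also implies

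$$|e^{-2\bar L}-e^{-2\ell}|\lesssim\tau. \tag{6}$$

Set

$$\tau^2=\frac{\log(4k^2/\delta)}n,\qquad v=c^{-2}-1\le\frac{4q}{c^2},\qquad \Delta=\tau+kv\tau+k\tau^2.$$

We apply the two inequalities at most $2k^2$ times, so all applications hold together with probability at least $1-\delta$. Taking $C$ large in (5) makes $\Delta/\eta$ as small an absolute constant as we wish. It thus suffices to prove $|\hat M-M|\lesssim\Delta$ for small $\Delta$.

**Step 1: an auxiliary tree model.** Multiplying the spins by fixed signs multiplies $M$ and $\hat M$ by the same sign. We may therefore assume $\mu_e\ge0$, and by Section 2.2 even $\mu_e>0$.

Write $\mu_e=e^{-2\ell_e}$. In each sample, realize the edge products as $(-1)^{L_e}$ with independent $L_e\sim\mathrm{Poi}(\ell_e)$. Let $L_{ij}$ and $\ell_{ij}$ be the corresponding sums along the path from $i$ to $j$. The numbers

$$\tilde\mu_{ij}=e^{-2\bar L_{ij}}$$

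are the correlations of an Ising model on $\mathrm T$. By Lemma 6, its moment is

$$\tilde M=\max_\pi\prod_\pi\tilde\mu_{ij}=\exp\Big(-2\sum_{e\in J}\bar L_e\Big).$$

By (6), for all $i,j\in S$,

$$|\tilde\mu_{ij}-\mu_{ij}|\lesssim\tau,\qquad|\tilde M-M|\lesssim\tau. \tag{7}$$

**Step 2: sampling error of the hidden layer.** Fix a pair $i,j\in S$ and drop its subscripts. Put $U=X_iX_j=(-1)^L$ and $d=1-\mu$. Bernstein's inequality gives $|\bar U-\mu|\lesssim\tau$. We claim that

$$|\bar U-\tilde\mu|\lesssim d\tau+\tau^2. \tag{8}$$

If $\ell>1$, then $d>1/2$ and (8) follows from (7).

If $\ell\le1$, then $\ell\lesssim d$. Write $U=1-2L+4G$ with $G=\lfloor L/2\rfloor$. Since $\mathbb P(L\ge2h)\le\ell^{2h}/(2h)!$ and $h^r\le r!\,e^h$,

$$\mathbb EG^r\le r!\sum_{h\ge1}\frac{e^h\ell^{2h}}{(2h)!}\le2\,r!\,\ell^2.$$

Bernstein's inequality for $G$ yields

$$\bar U-\mu=-2(\bar L-\ell)+O(\ell\tau+\tau^2).$$

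Since $|\bar L-\ell|\lesssim\tau$, Taylor expansion gives $\tilde\mu-\mu=-2\mu(\bar L-\ell)+O(\tau^2)$. Subtracting proves (8).

**Step 3: channel error.** Let $\xi_i=N_i/c-1$ and $a_i=\bar\xi_i$. The $\xi_i$ are independent, with mean $0$ and variance $v$, and $|\xi_i|\le2/c\le2(1+\sqrt v)$. Apply Bernstein's inequality to each vertex, and then to all $nk$ variables with $\tau/\sqrt k$ in place of $\tau$. This gives

$$|a_i|\lesssim\sqrt v\,\tau+\tau^2,\qquad\Big|\sum_{i\in S}a_i\Big|\lesssim\sqrt{kv}\,\tau+\tau^2\lesssim\Delta. \tag{9}$$

For the fixed pair, put $a=a_i+a_j$, so that $|a|\le1$. Since $Y_iY_j/c^2=U(1+\xi_i)(1+\xi_j)$, we have

$$\hat\mu=\bar U+a+\bar R,\qquad R=(U-1)(\xi_i+\xi_j)+U\xi_i\xi_j.$$

Here $\mathbb ER=0$, $\mathbb ER^2=4dv+v^2\le(2d+v)^2$ and $|R|\le12(1+v)$. Hence $|\bar R|\lesssim(d+v)\tau+\tau^2$. Now write

$$\hat\mu e^{-a}-\bar U=(\bar U-1)(e^{-a}-1)+\big((1+a)e^{-a}-1\big)+\bar Re^{-a}.$$

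The first term is $O((d+\tau)(1+v)\tau)$. The second is $O(a^2)=O(v\tau^2+\tau^4)$. So all three terms are $O((d+v)\tau+\tau^2)$.

Define $z_{ij}=\hat\mu_{ij}e^{-a_i-a_j}$. Using (8), and $d\le1-\tilde\mu+O(\tau)$ from (7), we obtain

$$|z_{ij}-\tilde\mu_{ij}|\lesssim\tau(1-\tilde\mu_{ij})+v\tau+\tau^2. \tag{10}$$

**Step 4: the matching.** By (10) and Lemma 7, simultaneously for all perfect matchings $\pi$,

$$\Big|\prod_\pi z_{ij}-\prod_\pi\tilde\mu_{ij}\Big|\le C\Delta.$$

For every $\pi$ we have $\prod_\pi z_{ij}=e^{-\sum_ia_i}\prod_\pi\hat\mu_{ij}$. Thus $\hat\pi$ also maximizes $|\prod_\pi z_{ij}|$.

It follows that the nonnegative number $\prod_{\hat\pi}\tilde\mu_{ij}$ lies in $[\tilde M-2C\Delta,\tilde M]$. Therefore $|\prod_{\hat\pi}z_{ij}-\tilde M|\le3C\Delta$. Combining this with (7) and (9) gives $|\hat M-M|\lesssim\Delta$. ∎

## Appendix C. Comparing Two Priors on Trees

Throughout this appendix $q>0$. Let $B_\epsilon$ denote the law on $\{0,1\}^n$ with independent $\mathrm{Bernoulli}(\epsilon)$ coordinates.

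### C.1 Cluster Trees

A *type* is a pair $(s,\epsilon)$ with $s\in\{0,1,2,\dots\}$ and $\epsilon\in[0,1/2)$. Consider a finite list of types, called *clusters*, with total size $Z=\sum s$. If $Z\le k-1$, build a *cluster tree* as follows.

1. Choose a root in $S$, and assign to the clusters disjoint sets of other vertices of $S$, of the given sizes.
2. In each nonempty cluster, join one vertex to the root with correlation $1-2\epsilon$. Join the rest of the cluster to that vertex with correlation $1$.
3. Join all remaining vertices of $[p]$ to the root with correlation $1$.

Since $k$ is even,

$$M=e^{-W},\qquad W=\sum_{\text{clusters with }s\text{ odd}}w(\epsilon),\qquad w(\epsilon)=-\log(1-2\epsilon).$$

Any list, whatever its total size, also generates a *histogram*. Each cluster independently draws a flip pattern $F\sim B_\epsilon$. Each of its $s$ members emits a *column* in $\{0,1\}^n$, equal to $F$ plus independent $B_q$ noise modulo two. Let $Q_F$ be the law of such a column given $F$. The histogram $H=(H_y)_{y\in\{0,1\}^n}$ counts the emitted columns.

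A *design* consists of numbers $b>0$ and $\epsilon_0\in[0,1/2)$, and a finite signed measure $\nu$ on types, with positive and negative parts $\nu_\pm$. We require that $\nu$ involve finitely many values of $\epsilon$, and that $\sum(s)_j|\nu(s,\epsilon)|\le A^j$ for some $A<\infty$ and all $j\ge1$.

For each sign, the design defines a random list. It has $\mathrm{Poi}(\nu_\pm(s,\epsilon))$ clusters of each type, and $\mathrm{Poi}(b)$ further *background* clusters of type $(1,\epsilon_0)$. All these counts are independent. Denote the resulting values of $Z$ and $W$ by $Z_\pm$ and $W_\pm$, and the law of the histogram by $\mathbb H_\pm$.

**Lemma 8 (Reduction).** *Let $g=|\mathbb EW_+-\mathbb EW_-|$. Suppose that, for both signs,*

1. *$\mathbb P(Z_\pm\ge k)\le0.01$;*
2. *$\mathbb EW_\pm\le1$, $g\ge11\eta$ and $\operatorname{Var}W_\pm\le g^2/1600$;*
3. *$d_{\rm TV}(\mathbb H_+,\mathbb H_-)\le0.4$.*

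*Then every estimator using $n$ samples errs by more than $\eta$, with probability above $0.26$, on some cluster tree. In particular $n^*>n$.*

**Proof.** Fix a list with $Z\le k-1$, and assign the roles in its tree to the vertices of $S$ uniformly at random. Write $Y_i^{(t)}=X^{(t)}_{\rm root}(-1)^{y_i(t)}$. The root spins are uniform and independent of the columns $y_i$. The cluster members have columns distributed as above. All other vertices have independent $B_q$ columns.

The data can therefore be simulated from $H$ alone. List its $Z$ columns, add $k-Z$ fresh $B_q$ columns, and assign these to $S$ in uniformly random order. Then draw the other $p-k$ columns and the root spins.

Suppose an estimator fails with probability at most $0.26$ on every cluster tree, and run it on the simulated data. By Chebyshev's inequality, $|W_\pm-\mathbb EW_\pm|\le g/4$ with probability at least $0.99$. The two corresponding ranges of $e^{-W}$ are at distance at least $g/(2e)>2\eta$. Thresholding the estimate thus tests $\mathbb H_+$ against $\mathbb H_-$ with each error probability at most $0.28$. This forces $d_{\rm TV}(\mathbb H_+,\mathbb H_-)\ge0.44$, a contradiction. ∎

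### C.2 The Comparison Inequality

A background column has law $Q=B_{\bar q}$, where $\bar q=q+c\epsilon_0$. Put $\gamma=c^2/(\bar q(1-\bar q))$. A computation in each coordinate gives

$$K(F,F'):=\sum_y\frac{Q_F(y)Q_{F'}(y)}{Q(y)}=\prod_{t=1}^n\big(1+\gamma(F_t-\epsilon_0)(F'_t-\epsilon_0)\big). \tag{11}$$

Define

$$\tilde\nu(s,F)=\sum_\epsilon\nu(s,\epsilon)B_\epsilon(F),\qquad m_j(F)=\sum_s(s)_j\,\tilde\nu(s,F).$$

**Lemma 9 (Comparison).** *For any $\mathcal F\subseteq\{0,1\}^n$,*

$$d_{\rm TV}(\mathbb H_+,\mathbb H_-)\le\frac D2+\sum_{F\notin\mathcal F}\sum_s|\tilde\nu(s,F)|,$$

*where*

$$D^2=\sum_{j\ge1}\frac1{j!\,b^j}\sum_{F,F'\in\mathcal F}m_j(F)\,m_j(F')\,K(F,F')^j.$$

**Proof.** We work in the commutative Banach algebra of summable signed measures on histograms, with convolution $*$ and unit $I$. Let $\mathbb H_0$ be the law of the background histogram. Its coordinates are independent $\mathrm{Poi}(bQ(y))$ variables. Let $R_{s,F}$ be the law of the histogram of $s$ independent draws from $Q_F$. The compound Poisson formula gives

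$$\mathbb H_\pm=\mathbb H_0*\exp(\Gamma_\pm),\qquad\Gamma_\pm=\sum_{s,\epsilon,F}\nu_\pm(s,\epsilon)B_\epsilon(F)(R_{s,F}-I).$$

Differentiating along the segment from $\Gamma_-$ to $\Gamma_+$,

$$\mathbb H_+-\mathbb H_-=\mathbb H_0*(\Gamma_+-\Gamma_-)*\int_0^1\exp\big(t\Gamma_++(1-t)\Gamma_-\big)\,dt.$$

The integral is a probability measure, so convolving with it does not increase the $\ell^1$ norm. Let $\phi_{s,F}$ be the density of $\mathbb H_0*R_{s,F}$ with respect to $\mathbb H_0$. Then

$$2\,d_{\rm TV}(\mathbb H_+,\mathbb H_-)\le\mathbb E_{\mathbb H_0}\Big|\sum_{s,F}\tilde\nu(s,F)(\phi_{s,F}-1)\Big|.$$

Each term with $F\notin\mathcal F$ contributes at most $2|\tilde\nu(s,F)|$. It remains to show that the sum of the other terms has $L^2(\mathbb H_0)$ norm $D$.

Adding $\mathrm{Poi}(x)$ draws from $Q_F$ to the background gives independent Poisson counts with means $bQ(y)+xQ_F(y)$. Writing their density in two ways,

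$$\sum_s\frac{x^s}{s!}\phi_{s,F}(H)=\prod_y\Big(1+\frac{xQ_F(y)}{bQ(y)}\Big)^{H_y}.$$

Multiply this by the same identity for $(x',F')$ and take expectations under $\mathbb H_0$. The right side becomes $\exp\big(x+x'+xx'K(F,F')/b\big)$. Comparing coefficients gives

$$\mathbb E_{\mathbb H_0}[\phi_{s,F}\,\phi_{s',F'}]=\sum_{j\ge0}\frac{(s)_j(s')_j}{j!\,b^j}K(F,F')^j.$$

Each density has mean $1$, so centering removes exactly the term $j=0$. Summing against $\tilde\nu(s,F)\tilde\nu(s',F')$ over $F,F'\in\mathcal F$ gives $D^2$. The growth condition on $\nu$ makes all these sums absolutely convergent. ∎

## Appendix D. Pairs and Triples, Proof of Theorem 3

If $q=0$ or $k$ is bounded by an absolute constant, the theorem follows from Proposition 5. Assume that $q>0$ and $k$ is large.

Choose $\epsilon$ with $w=w(\epsilon)=110\eta/k$, so that $\epsilon\le55\eta/k$. Put $b=k/2$ and $\epsilon_0=\epsilon$. We use two designs supported on the types $(1,\epsilon),(2,\epsilon),(3,\epsilon)$, with masses

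$$\nu^{(2)}=\frac k{20}(2,-1,0),\qquad\nu^{(3)}=\frac k{20}(3,-3,1).$$

We check the conditions of Lemma 8.

**Conditions 1 and 2.** In both designs, $\mathbb EZ_\pm\le0.8k$ and $\operatorname{Var}Z_\pm\le1.1k$. Also,

$$g\ge\frac{kw}{10}=11\eta,\qquad\mathbb EW_\pm\le0.7kw=77\eta\le1,\qquad\operatorname{Var}W_\pm\le0.7kw^2\le\frac{70g^2}k.$$

Both conditions therefore hold for large $k$.

**Condition 3.** Apply Lemma 9 with $\mathcal F=\{0,1\}^n$. For $\nu^{(2)}$, the only nonzero $m_j$ is $m_2(F)=-\frac k{10}B_\epsilon(F)$. For $\nu^{(3)}$, the only nonzero one is $m_3(F)=\frac{3k}{10}B_\epsilon(F)$.

By (11), with $f\sim\mathrm{Bernoulli}(\epsilon)$,

$$\sum_{F,F'}B_\epsilon(F)B_\epsilon(F')K(F,F')^j=\kappa_j^n,\qquad\kappa_j=\sum_{i=0}^j\binom ji\gamma^i\big(\mathbb E(f-\epsilon)^i\big)^2.$$

The first central moment of $f$ vanishes, and the second and third are at most $\epsilon$ in absolute value. Since $q\le\bar q<1/2$, we have $\gamma\le2c^2/q$. Hence

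$$\kappa_2\le1+\frac{4c^4\epsilon^2}{q^2},\qquad\kappa_3\le1+(3\gamma^2+\gamma^3)\epsilon^2\le1+\frac{14c^4\epsilon^2}{q^3}.$$

The two designs give $D^2=\kappa_2^n/50$ and $D^2=0.12\,\kappa_3^n/k$, respectively. The first is at most $e/50$ if $n\le q^2/(4c^4\epsilon^2)$. The second is at most $0.12$ if $n\le q^3\log k/(14c^4\epsilon^2)$. In either case condition 3 holds.

Lemma 8 now gives

$$n^*\ge\frac{k^2}{55^2c^4\eta^2}\max\left\{\frac{q^2}4,\ \frac{q^3\log k}{14}\right\}.\qquad∎$$

## Appendix E. Clusters That Flip Once, Proof of Theorem 4

We need a classical extrapolation property of Chebyshev polynomials.

**Lemma 10.** *For each integer $d\ge2$ there are distinct $z_0,\dots,z_d\in[d^{-2},1]$ and reals $\omega_0,\dots,\omega_d$ such that*

$$\sum_i\omega_i=1,\qquad\sum_i\omega_iz_i^j=0\quad(1\le j\le d),\qquad\sum_i|\omega_i|\le5.$$

**Proof.** Let $\varphi$ map $[d^{-2},1]$ affinely onto $[-1,1]$, and let $T_d$ be the Chebyshev polynomial of degree $d$. Take $z_0<\dots<z_d$ to be the points where $T_d\circ\varphi=\pm1$. Let $\omega_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial for these points. Interpolation gives the two identities.

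Both $\omega_i$ and $T_d(\varphi(z_i))$ alternate in sign. Therefore

$$\sum_i|\omega_i|=|T_d(\varphi(0))|=\cosh\Big(d\log\frac{d+1}{d-1}\Big)\le\cosh(2\log3)<5.\qquad∎$$

**Reductions.** Proposition 5 gives $n^*\gtrsim\eta^{-2}$. This proves Theorem 4 when $k$ is bounded. It also proves it when $k$ is large and $qk<1$, since $c^{-2k}$ is then bounded.

At $q=(\log k)/k$ we have $c^{-2k}\ge k^4$, so the minimum in the theorem is its second term. By monotonicity in $q$, we may thus assume that $k$ is large and

$$1\le qk\le\log k.$$

For a large absolute constant $C_0$, let

$$n=\left\lfloor\frac1{C_0}\min\left\{\frac{c^{-2k}}{\eta^2},\ \frac k{\eta\log^4k}\right\}\right\rfloor.$$

If $n<200/\eta$, Proposition 5 again suffices. So assume $n\ge200/\eta$. We will show that $n^*>n$.

**The design.** Put

$$\epsilon_0=0,\qquad b=k\Big(1-\frac1{\log k}\Big),\qquad\lambda=2qb\in[1,2\log k],\qquad\rho=20\eta.$$

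Apply Lemma 10 with $d=\lceil\log k\rceil$, indexing its points and weights by $i=1,\dots,d+1$. Let $u_i=z_i/(20n)$ and $\epsilon_i=u_i/(1+u_i)$. Define a signed measure $\zeta$ on flip probabilities by

$$\zeta(\epsilon_i)=\frac{\rho\,\omega_i(1+u_i)^n}{u_i},\qquad\zeta(0)=-\rho\Big(n+\sum_i\frac{\omega_i}{u_i}\Big).$$

Finally, set

$$\nu(s,\epsilon)=(-1)^s\,\frac{e^{-\lambda}\lambda^s}{s!}\,\zeta(\epsilon).$$

This measure satisfies the growth condition, because the factorial moments of $\mathrm{Poi}(\lambda)$ are $\lambda^j$. We check the conditions of Lemma 8.

**Condition 1.** Since $1/u_i\le20nd^2$ and $(1+u_i)^n\le e^{1/20}$, we have $\|\zeta\|_1\lesssim\eta nd^2$. The expected number of vertices in non-background clusters is at most

$$\lambda\|\zeta\|_1\le C\eta n\log^3k\le\frac k{2\log k},$$

provided $C_0$ is large. Hence

$$\mathbb EZ_\pm\le k-\frac{k}{2\log k},\qquad \operatorname{Var}Z_\pm\le b+(\lambda+1)\lambda\|\zeta\|_1\le3k.$$

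Chebyshev's inequality gives condition 1 for large $k$.

**Condition 2.** We have $w(0)=0$ and $w(\epsilon_i)=2\operatorname{artanh}u_i$. Thus

$$\zeta(\epsilon_i)w(\epsilon_i)=2\rho\,\omega_ih_i,\qquad h_i=(1+u_i)^n\,\frac{\operatorname{artanh}u_i}{u_i}\in[1,1.06].$$

By Lemma 10, $\sum\omega_ih_i\ge0.7$ and $\sum|\omega_i|h_i\le5.3$. A $\mathrm{Poi}(\lambda)$ variable is odd with probability $(1-e^{-2\lambda})/2\in[0.43,0.5]$. Therefore

$$g\ge0.43\cdot2\rho\cdot0.7\ge12\eta,\qquad\mathbb EW_\pm\le5.3\rho=106\eta\le1.$$

Every $w(\epsilon_i)$ is at most $0.11/n$. Using $n\ge200/\eta$,

$$\operatorname{Var}W_\pm\le\frac{0.11}n\,\mathbb EW_\pm\le0.06\,\eta^2\le\frac{g^2}{1600}.$$

**Condition 3.** Let $|F|$ be the number of ones in $F$. Since $B_{\epsilon_i}(F)=u_i^{|F|}(1+u_i)^{-n}$,

$$\tilde\nu(s,F)=(-1)^s\,\frac{e^{-\lambda}\lambda^s}{s!}\,r_{|F|},\qquad r_0=-n\rho,\qquad r_l=\rho\sum_i\omega_iu_i^{l-1}\quad(l\ge1).$$

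By Lemma 10, $r_1=\rho$ and $r_l=0$ for $2\le l\le d+1$. For larger $l$ we have $|r_l|\le5\rho(20n)^{1-l}$.

Apply Lemma 9 with $\mathcal F=\{F:|F|\le1\}$. Since $\rho n\le k$ and $20^{-d}\le k^{-2}$, the remainder term is

$$\sum_{l\ge d+2}\binom nl|r_l|\le5\rho n\,20^{-d}\le\frac5k.$$

For the main term, $m_j(F)=(-\lambda)^je^{-2\lambda}r_{|F|}$. On $\mathcal F\times\mathcal F$, formula (11) gives $K(F,F')=1$ unless $F=F'\ne0$. In that case

$$K(F,F)=1+\gamma=\frac1{q(1-q)}-3\le\frac1q.$$

The weights $r_{|F|}$ sum to zero over $\mathcal F$. Hence

$$\sum_{F,F'\in\mathcal F}r_{|F|}r_{|F'|}K(F,F')^j=n\rho^2\big((1+\gamma)^j-1\big)\le n\rho^2q^{-j}.$$

Summing over $j$ and using $\lambda=2qb$,

$$D^2\le n\rho^2\exp\Big(-4\lambda+\frac{\lambda^2}{qb}\Big)=n\rho^2e^{-4qb}.$$

Finally, $qb\ge qk-1$ and $c^{-2k}\le e^{4qk+8q^2k}\le e^{4qk+8}$. It follows that

$$D^2\le400e^{12}\,n\eta^2c^{2k}\le400e^{12}/C_0.$$

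Condition 3 holds when $C_0$ and $k$ are large. Lemma 8 gives $n^*>n$, which proves Theorem 4. ∎
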